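# A SHORT PROOF OF THE MULTI-STEP WARM-START THEOREMS FOR TWO-STAGE STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombo and Grothey gave conditions under which an interior point method can be warm-started along a sequence of increasingly fine scenario trees. Their two main theorems, for the neighbourhoods $\mathcal N_2$ and $\mathcal N_{-\infty}$, concern two-stage linear problems with fixed matrices and random right-hand sides and costs.

We give a short, self-contained proof of both theorems with the original constants. Its main step bounds the iterates on every tree directly from the target problem, by moving the dual multiplier of each cluster to a single scenario. Four points in the hypotheses, concerning tree distance, balance and data scaling, are read as the original proofs use them. We show by example that the printed statements fail otherwise.

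**Keywords:** Stochastic Programming, Interior-point Methods, Warm-starting.
**Classification:** 90C51, 90C15.

## 1. Introduction

A stochastic program $P(\mathcal T)$ on a large scenario tree can be approached through coarser trees $\mathcal T^{(1)},\dots,\mathcal T^{(K)}=\mathcal T$. An interior iterate for one tree is copied to the next, and one Newton step is taken to restore feasibility. Colombo, Gondzio and Grothey [1] introduced this construction for two trees. Colombo and Grothey [2] extended it to a sequence. Their main results, Theorems 5.3 and 5.4, guarantee that each warm-start lands in a prescribed neighbourhood of the new central path. Their paper [3] treats a different, decomposition-based construction, and we know of no other proof of the two theorems.

The longest part of the analysis in [2] bounds the iterates uniformly over the trees. It lifts an arbitrary perturbation of a coarse problem to the target problem in order to compare their distances to ill-posedness, and then applies a theorem of Nunez and Freund [6] on each tree. The Newton step is analysed separately for each neighbourhood, through the norm of an oblique projection and a theorem of [1].

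The contribution of this paper is to replace the comparison of problems by one observation: every cluster contains a scenario whose dual objective is at least the cluster average. Only the conditioning of the target problem is then involved. We also measure the Newton step in the scaling in which it is a sum of two orthogonal vectors. The $\mathcal N_{-\infty}$ theorem follows from four short lemmas, and no outside result is used. The $\mathcal N_2$ theorem needs none of these lemmas, because its balance hypothesis allows only trivial aggregations.

The other ingredients are known. The Newton step is that of Yıldırım and Wright [9] and Gondzio and Grothey [5]. The scaling is standard [8] and also appears in [2, Lemma 3.1]. The rank-one perturbations in Lemma 5.1, and their use to bound solutions, come from Renegar's condition theory [7]; see also [4, 6].

Section 2 fixes the notation. Section 3 treats the Newton step and Section 4 applies it to two consecutive trees. Section 5 proves the main theorems, and Section 6 gives the examples that determine how their hypotheses must be read.

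## 2. Notation

A *tree* $\mathcal T$ consists of a root $0$ and finitely many scenarios $t$, with data $(h_t,q_t)$ and probabilities $p_t>0$. We set $p_0=1$ and count the root in $|\mathcal T|$. Sums over $t$ exclude the root. The problem $P(\mathcal T)$ is

$$
\min\ c_0^\top x^0+\sum_t p_tq_t^\top x^t\quad\text{s.t.}\quad W_0x^0=h_0,\quad Tx^0+Wx^t=h_t,\quad x\ge0, \tag{2.1}
$$

and its dual constraints are

$$
W_0^\top y^0+T^\top\sum_t y^t+s^0=c_0,\qquad W^\top y^t+s^t=p_tq_t,\qquad s\ge0. \tag{2.2}
$$

As in [2], $T$ and $W$ do not depend on the scenario, and $W$ has full row rank. Let $m$ be the number of columns of $W$, and put

$$
W^+=W^\top(WW^\top)^{-1},\qquad \kappa=\|W^+\|.
$$

Unmarked norms are Euclidean or spectral, and $v_+$ is the componentwise positive part of $v$.

An *aggregation* partitions the scenarios into clusters $\nu$ and replaces each cluster by one scenario, given by

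$$
p_\nu=\sum_{t\in\nu}p_t,\qquad (h_\nu,q_\nu)=\sum_{t\in\nu}\frac{p_t}{p_\nu}(h_t,q_t).
$$

Throughout, $\mathcal T^{(k)}$ is an aggregation of $\mathcal T^{(k+1)}$, and hence of $\mathcal T^{(K)}$. The problem $P(\mathcal T^{(k)})$ has $n^{(k)}$ variables. For $t\in\mathcal T^{(k+1)}$, let $r(t)\in\mathcal T^{(k)}$ be its cluster, with $r(0)=0$, and put

$$
w_t=\frac{p_t}{p_{r(t)}},\qquad \omega_t=w_t\,\frac{n^{(k+1)}}{n^{(k)}}.
$$

The distance between the two trees and their balancing parameters are

$$
d^{(k)}=\max_{t\ne0}\big(\|h_t-h_{r(t)}\|+\|q_t-q_{r(t)}\|\big),\qquad
\rho_-^{(k)}=\min_t\omega_t,\qquad \rho^{(k)}=\min_t\min\{\omega_t,\omega_t^{-1}\}.
$$

As in [2, Section 4], the minima include the root.

### 2.1. Interior point methods

Consider a linear program $\min\{c^\top x:Ax=b,\ x\ge0\}$. A point $(x,y,s)$ is *strictly feasible* if $Ax=b$, $A^\top y+s=c$ and $x,s>0$. Its *duality measure* $\mu$ is the mean of the products $x_is_i$. Write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $e=(1,\dots,1)^\top$. A strictly feasible point belongs to $\mathcal N_2(\theta)$ if $\|XSe-\mu e\|\le\theta\mu$. It belongs to $\mathcal N_{-\infty}(\gamma)$ if $x_is_i\ge\gamma\mu$ for all $i$. A superscript $(k)$ on a neighbourhood refers to $P(\mathcal T^{(k)})$.

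## 3. The modification step

Let $x,s>0$, and let $y$ be arbitrary. The *modification step* used in [2] solves

$$
A\Delta x=\xi_b:=b-Ax,\qquad A^\top\Delta y+\Delta s=\xi_c:=c-A^\top y-s,\qquad S\Delta x+X\Delta s=0. \tag{3.1}
$$

Put $D=X^{1/2}S^{-1/2}$. The last equation says that $\Delta x=Du$ and $\Delta s=-D^{-1}u$ for some vector $u$, which we call the *scaled step*.

**Lemma 3.1.** *If $Aa=\xi_b$, then (3.1) is solvable, $u$ is unique, and*

$$
\|u\|^2\le\frac{\|s\|_\infty^2\|a\|^2+\|x\|_\infty^2\|\xi_c\|^2}{\min_i x_is_i}.
$$

*The full step changes each product $x_is_i$ to $x_is_i-u_i^2$. If these numbers are all positive, the new point is strictly feasible.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $DA^\top$. The first equation of (3.1) is equivalent to $\Pi u=\Pi D^{-1}a$. The second is solvable for $\Delta y$ exactly when $(I-\Pi)(u+D\xi_c)=0$. Hence

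$$
u=\Pi D^{-1}a-(I-\Pi)D\xi_c,\qquad \|u\|^2\le\|D^{-1}a\|^2+\|D\xi_c\|^2.
$$

Since $D^{-1}=(XS)^{-1/2}S$ and $D=(XS)^{-1/2}X$, the bound follows. With $v_i=\sqrt{x_is_i}$ we have $x+\Delta x=D(v+u)$ and $s+\Delta s=D^{-1}(v-u)$. This gives the new products, and shows that both vectors are positive when $|u_i|<v_i$ for all $i$. □

## 4. Warm-starting between two trees

Let $(x,y,s)$ be strictly feasible for $P(\mathcal T^{(k)})$, with duality measure $\mu^{(k)}$. Its *expansion* [1, 2] to $\mathcal T^{(k+1)}$ is

$$
\hat x^t=x^{r(t)},\qquad(\hat y^t,\hat s^t)=w_t\,(y^{r(t)},s^{r(t)}). \tag{4.1}
$$

The weights $w_t$ sum to one on each cluster, so $\hat x^\top\hat s=x^\top s$. The expansion therefore has duality measure

$$
\hat\mu^{(k)}=\mu^{(k)}n^{(k)}/n^{(k+1)}.
$$

**Lemma 4.1.** *If $\|s\|_\infty\le B$ and $\|x\|_\infty\le\kappa B$, then the scaled step from $(\hat x,\hat y,\hat s)$ in $P(\mathcal T^{(k+1)})$ satisfies*

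$$
\|u\|^2\le\frac{(\kappa Bd^{(k)})^2\,|\mathcal T^{(k+1)}|}{\min_i\hat x_i\hat s_i}.
$$

*Proof.* By (2.1), (2.2) and (4.1), both residuals vanish at the root. In scenario $t$ they are

$$
\xi_b^t=h_t-h_{r(t)},\qquad\xi_c^t=p_t(q_t-q_{r(t)}).
$$

Apply Lemma 3.1 with $a^0=0$ and $a^t=W^+\xi_b^t$. As $\|\hat s\|_\infty\le B$ and $\|\hat x\|_\infty\le\kappa B$, scenario $t$ contributes at most $\kappa^2B^2(\|\xi_b^t\|^2+\|\xi_c^t\|^2)\le(\kappa Bd^{(k)})^2$ to the numerator. □

## 5. Warm-start along a sequence of trees

Fix $\mu^{(1)}\ge\dots\ge\mu^{(K)}>0$. The scheme of [2, Algorithm 2] performs the following warm-starts.

**Algorithm 1.** For $k=1,\dots,K-1$:

1. Run an interior point method on $P(\mathcal T^{(k)})$, with extra centring steps if desired, to reach a point of the chosen neighbourhood with duality measure $\mu^{(k)}$.
2. Expand this point by (4.1).
3. Take the full modification step in $P(\mathcal T^{(k+1)})$, and start the next solve from the result.

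From now on $\mathfrak d=(A,b,c)$ denotes the data of the *target* problem $P(\mathcal T^{(K)})$, which has $N$ scenarios and $n=n^{(K)}\ge mN$ variables. Put $\|\mathfrak d\|=\max\{\|A\|,\|b\|,\|c\|\}$. Let $\mathcal F$ be the set of data that admit a strictly feasible point, and let $\bar\rho$ be the distance from $\mathfrak d$ to the boundary of $\mathcal F$. As in [2], the target is well posed, meaning that $\mathfrak d\in\mathcal F$ and $\bar\rho>0$. The constant of [2, Lemma 5.2] is

$$
\bar B_\infty=2LR,\qquad\text{where}\quad L=\|\mathfrak d\|_1,\quad R=C^2+n\mu^{(1)}/\bar\rho,\quad C=\|\mathfrak d\|/\bar\rho.
$$

About the norm $L$ we use only that it bounds $\|c\|_\infty$ and the $1$-norm of every column of $A$.

**Lemma 5.1.** *For all $x\ge0$ and all $y$,*

$$
\bar\rho\|x\|\le\max\{\|Ax\|,\ c^\top x\},\qquad \bar\rho\|y\|\le\max\{\|(A^\top y)_+\|,\ -b^\top y\}.
$$

*In particular, $\bar\rho\le L$ and $C\ge1$.*

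*Proof.* All data outside $\mathcal F$ are at distance at least $\bar\rho$ from $\mathfrak d$. By homogeneity we may take $\|x\|=\|y\|=1$.

Put $A'=A-(Ax)x^\top$ and $c'=c-(c^\top x)_+x$. Then $A'x=0$, so any dual slack $s'$ for $(A',b,c')$ has $x^\top s'=x^\top c'\le0$. Thus $s'>0$ is impossible and $(A',b,c')\notin\mathcal F$. This gives the first inequality.

Next put $A'=A-y(A^\top y)_+^\top$ and $b'=b+((-b^\top y)_++\varepsilon)y$, with $\varepsilon>0$. Then $y^\top A'\le0$ and $y^\top b'>0$, so $A'x'=b'$ has no solution $x'\ge0$. Letting $\varepsilon\to0$ gives the second inequality.

For the last assertion, take a coordinate vector as $x$. □

We can now bound the iterates on all trees at once.

**Lemma 5.2.** *Every strictly feasible point $(x,y,s)$ of $P(\mathcal T^{(k)})$ with duality measure $\mu^{(k)}$ satisfies*

$$
\|s\|_\infty\le\sqrt n\,\bar B_\infty,\qquad\|x\|_\infty\le\kappa\sqrt n\,\bar B_\infty.
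$$

*Proof.* Regard each scenario $\nu$ of $\mathcal T^{(k)}$ as a cluster of target scenarios. Since $h_\nu$ is an average, some $t(\nu)\in\nu$ satisfies $h_{t(\nu)}^\top y^\nu\ge h_\nu^\top y^\nu$. Define vectors on the target tree by $\tilde x^0=x^0$, $\tilde y^0=y^0$ and, for $t\in\nu$,

$$
\tilde x^t=x^\nu,\qquad\tilde y^t=\begin{cases}y^\nu&\text{if }t=t(\nu),\\0&\text{otherwise.}\end{cases}
$$

Let $\bar b,\bar c$ be the right-hand side and cost vector of $P(\mathcal T^{(k)})$. Then $c^\top\tilde x=\bar c^\top x$ and $b^\top\tilde y\ge\bar b^\top y$, so

$$
c^\top\tilde x-b^\top\tilde y\le x^\top s\le n\mu^{(1)}. \tag{5.1}
$$

Put $H=\sqrt N\|\mathfrak d\|$. The vector $A\tilde x$ consists of $h_0$ and at most $N$ copies of each $h_\nu$. Convexity gives $\|h_\nu\|^2\le\sum_{t\in\nu}\|h_t\|^2$, so $\|A\tilde x\|\le H$. By (2.2), the vector $A^\top\tilde y$ is $\bar c-s$ padded with zeros. Each block of $\bar c$ is a sum of at most $N$ blocks of $c$, so the Cauchy–Schwarz inequality gives $\|(A^\top\tilde y)_+\|\le\|\bar c\|\le H$. Lemma 5.1 now yields

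$$
\bar\rho\|\tilde x\|\le\max\{H,\ c^\top\tilde x\},\qquad\bar\rho\|\tilde y\|\le\max\{H,\ -b^\top\tilde y\}. \tag{5.2}
$$

If $b^\top\tilde y>0$, then $\|\tilde y\|\le H/\bar\rho$. Hence $b^\top\tilde y\le CH$ in every case, and in the same way $-c^\top\tilde x\le CH$. By (5.1), both maxima in (5.2) are therefore at most $CH+n\mu^{(1)}$. It follows that

$$
\|\tilde x\|,\ \|\tilde y\|\le\sqrt N R.
$$

Since $H=\sqrt NC\bar\rho\le\sqrt NRL$, we obtain

$$
\|s\|_\infty\le\|\bar c\|+\|A^\top\tilde y\|_\infty\le H+L\|\tilde y\|\le\sqrt N\,\bar B_\infty\le\sqrt n\,\bar B_\infty.
$$

Finally, $1\le\|W\|\,\|W^+\|\le\sqrt m\,L\kappa$, so $\|x\|_\infty\le\sqrt NR\le\kappa\sqrt{mN}\,LR\le\kappa\sqrt n\,\bar B_\infty$. □

We turn to the main results. The first is [2, Theorem 5.3]. Its further conditions on $n^{(k+1)}/n^{(k)}$ and $\mu^{(k)}$ are not needed.

**Theorem 5.3.** *Suppose that $1-\rho^{(k)}\le1/(4\sqrt{n^{(k+1)}})$ for all $k<K$. Then each warm-start of Algorithm 1 from $\mathcal N_2^{(k)}(0.5)$ ends in $\mathcal N_2^{(k+1)}(0.5)$.*

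*Proof.* We have $\rho^{(k)}\ge3/4$, so $w_t=\omega_t/\omega_0\ge9/16>1/2$ for every $t$. The weights in a cluster sum to one, so every cluster is a singleton. The two problems thus coincide, the expansion is the identity, and the modification step leaves $x$ and $s$ unchanged. □

The second is [2, Theorem 5.4], which does allow the trees to grow.

**Theorem 5.4.** *Suppose that $2\|\mathfrak d\|_1\ge1$. Let $\frac1{10}<\gamma^{(1)}\le1$ and $\gamma^{(k+1)}=\frac12(\gamma^{(k)}+\frac1{10})$. Suppose that, for all $k<K$,*

$$
1-\rho_-^{(k)}\le\frac14\Big(\gamma^{(k)}-\frac1{10}\Big),\qquad
d^{(k)}\sqrt{|\mathcal T^{(k+1)}|}\le\frac{3\sqrt{\gamma^{(k)}-\frac1{10}}}{160\,\bar B_\infty^2\,\kappa}\Big(\frac{n^{(k)}}{n^{(k+1)}}\mu^{(k)}\Big)^{3/2}. \tag{5.3}
$$

*Then each warm-start of Algorithm 1 from $\mathcal N_{-\infty}^{(k)}(\gamma^{(k)})$ ends in $\mathcal N_{-\infty}^{(k+1)}(\gamma^{(k+1)})$.*

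*Proof.* Write $\gamma=\gamma^{(k)}$, $\delta=\gamma-\frac1{10}$ and $\hat\mu=\hat\mu^{(k)}$, so that $\gamma^{(k+1)}=\gamma-\delta/2$. After expansion, each product in block $t$ is at least $w_t\gamma\mu^{(k)}=\omega_t\gamma\hat\mu$. The first condition in (5.3) therefore gives

$$
\hat x_i\hat s_i\ge(\gamma-\delta/4)\hat\mu\ge\hat\mu/10\qquad\text{for all }i.
$$

We have $\bar B_\infty\ge2LC^2\ge1$ and $\bar B_\infty\ge2Ln\mu^{(1)}/\bar\rho\ge n\hat\mu$, so $\bar B_\infty^2\ge n\hat\mu$. By Lemma 5.2 we may apply Lemma 4.1 with $B=\sqrt n\,\bar B_\infty$. Using the second condition in (5.3), we get

$$
\|u\|^2\le\frac{10\,n\,(\kappa\bar B_\infty d^{(k)})^2\,|\mathcal T^{(k+1)}|}{\hat\mu}
\le10\Big(\frac3{160}\Big)^2\frac{n\hat\mu}{\bar B_\infty^2}\,\delta\hat\mu\le\frac{\delta\hat\mu}4.
$$

By Lemma 3.1, every new product is at least $(\gamma-\delta/2)\hat\mu=\gamma^{(k+1)}\hat\mu>0$, and the new point is strictly feasible. No product has increased, so the new duality measure is at most $\hat\mu$. The point therefore lies in $\mathcal N_{-\infty}^{(k+1)}(\gamma^{(k+1)})$. □

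**Remark 1.** The proof works with $3/20$ in place of $3/160$. It uses neither full recourse nor the inequality $\kappa\ge1$, both of which are assumed in [2, Section 4].

**Remark 2.** The appendix of [2] multiplies the constraints of scenario $t$ by $p_t$. This changes $\bar B_\infty$, but not $x$, $s$ or their steps. Under the assumption $\kappa\ge1$ of [2], Theorem 5.4 also holds with this value of $\bar B_\infty$. In Lemma 5.2, divide $\tilde y^t$ by $p_t$, which preserves $A^\top\tilde y$ and $b^\top\tilde y$. The bound $\|A\tilde x\|\le H$ then follows from

$$
\sum_{t\in\nu}\|p_th_\nu\|^2\le\|p_\nu h_\nu\|^2\le N\sum_{t\in\nu}\|p_th_t\|^2.
$$

In the last line of that proof, use $1\le2L\kappa$. Nothing else changes.

**Remark 3.** Lemma 4.1 also recovers the estimate behind the $\mathcal N_2$ analysis in [2, Theorem 4.6]. Suppose, in the setting of that lemma, that $\|\hat X\hat Se-\hat\mu e\|\le0.4\hat\mu$ and $\hat\mu\ge5\kappa Bd^{(k)}|\mathcal T^{(k+1)}|^{1/2}$. Then $\|u\|^2\le\hat\mu/15$. The new products are positive and deviate from their mean by at most $0.4\hat\mu+\|u\|^2\le7\hat\mu/15$ in norm. That mean is at least $14\hat\mu/15$, so the new point lies in $\mathcal N_2^{(k+1)}(0.5)$. Here the constant $5$ replaces $104\,(n^{(k+1)})^{1/4}$.

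## 6. Examples

In four places we have followed the proofs in [2] rather than the printed statements.

- **(a)** Our $d^{(k)}$ compares each scenario with its own cluster mean, as in the proof of [2, Lemma 4.4]. The printed Definition 2.1 compares each cluster mean with the nearest scenario.
- **(b)** Theorem 5.4 states the normalisation $2\|\mathfrak d\|_1\ge1$. The proof of [2, Lemma 5.2] uses it tacitly to bound $x$ by $\bar B_\infty$.
- **(c)** Our balancing parameters use $n^{(k+1)}/n^{(k)}$, as in the proofs of [2, Lemmas 4.2 and 4.3]. The printed definitions use $|\mathcal T^{(k+1)}|/|\mathcal T^{(k)}|$. The proof of Theorem 5.3 works with either ratio. If the first stage has at most $m$ variables, our ratio is at least the printed one, so Theorem 5.4 also holds with either.
- **(d)** The balance condition in Theorem 5.3 is that of [2, Theorem 4.6], from which it is deduced there. The printed version, $\rho^{(k)}\le1+1/(4\sqrt{n^{(k+1)}})$, always holds.

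One family of problems shows that the printed version fails in each case. Let $K=2$, $W_0=I_{n_0}$, $h_0=e$, $c_0=0$, $T=0$, $W=(1,-1)$ and $q_t=(1,1)^\top$. Take 300 equally likely scenarios in 100 clusters, each cluster having right-hand sides $-\varepsilon,0,\varepsilon$. The target is strictly feasible and has full row rank, so it is well posed.

Start from the central point of the coarse problem with $\mu=10^{-3}$, which has $x^\nu=0.1e$ and $s^\nu=0.01e$. The modification step has $\Delta x^t=\frac12h_t(1,-1)^\top$, and the whole step vanishes if $\varepsilon=0$. Let $\gamma^{(1)}=0.9$, so that $\gamma^{(2)}=0.5$. The printed value of $\rho_-^{(1)}$ is $301/303$. It satisfies the first condition in (5.3), and it equals ours when $n_0=2$.

**(a)** Take $n_0=2$ and $\varepsilon=1$. The step leaves the positive orthant. Yet the printed distance is zero, because every cluster mean is itself a scenario.

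**(b)** In the same instance, multiply $A,b,c,s$ and $\mu$ by $\lambda>0$. Neither $x$ nor $\Delta x$ changes, so the step still fails. The left and right sides of the second condition in (5.3) scale as $\lambda$ and $\sqrt\lambda$, so that condition holds for small $\lambda$. Some normalisation is therefore necessary.

**(c)** Take $\varepsilon=0$ and let $n_0\to\infty$. The second-stage products are $\mu/3$, while $\hat\mu\to\mu$. For large $n_0$ the result lies outside $\mathcal N_{-\infty}^{(2)}(0.5)$.

**(d)** Take $\varepsilon=0$ and $n_0=2$. All printed conditions of [2, Theorem 5.3] hold. The first-stage products equal $\frac{301}{101}\hat\mu$, so the result lies outside $\mathcal N_2^{(2)}(0.5)$.

## REFERENCES

[1] M. Colombo, J. Gondzio and A. Grothey, *A warm-start approach for large-scale stochastic linear programs*, Math. Program., 127 (2011), pp. 371–397.

[2] M. Colombo and A. Grothey, *A multi-step interior point warm-start approach for large-scale stochastic linear programming*, Optimization Online, preprint 2009/10/2438, 2009.

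[3] M. Colombo and A. Grothey, *A decomposition-based warm-start method for stochastic programming*, Comput. Optim. Appl., 55 (2013), pp. 311–340.

[4] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, Math. Program., 86 (1999), pp. 225–260.

[5] J. Gondzio and A. Grothey, *Reoptimization with the primal-dual interior point method*, SIAM J. Optim., 13 (2003), pp. 842–864.

[6] M. A. Nunez and R. M. Freund, *Condition measures and properties of the central trajectory of a linear program*, Math. Program., 83 (1998), pp. 1–28.

[7] J. Renegar, *Some perturbation theory for linear programming*, Math. Program., 65 (1994), pp. 73–91.

[8] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[9] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM J. Optim., 12 (2002), pp. 782–810.
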